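\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\mathbf{s}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fix}{\mathrm{fix}}\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ML}{\mathrm{ML}}\newcommand{\Pe}{P_{\mathrm{e}}}
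\newcommand{\Er}{E_{\mathrm{r}}}\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Etrc}{E_{\mathrm{trc}}}\newcommand{\Ex}{E_{\mathrm{x}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{On the Best Error Exponent of $N$ Linear Filters\\ for $M$-ary Detection in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ known, equiprobable signals is observed in white Gaussian noise, and the receiver may compute only $N$ inner products with the observation. We bound the smallest attainable error probability from above and below for every signal set. Suppose that $N/\log M\to\infty$ and that the error probability decays faster than every power of $M$. In this regime, we first show that the error exponent of the best fixed bank of filters is asymptotically equal to the value of a semidefinite program. When each filter may depend on earlier outputs, we give a converse in terms of the $N$ largest eigenvalues of a least favorable signal covariance. A greedy receiver asymptotically attains a fraction $1-1/e$ of the resulting bound, and is thus within $2$~dB of every adaptive receiver. In the same regime, adaptive filters numbering half the dimension of the signal set attain the exponent of the full matched filter bank; for orthogonal signals no smaller fraction suffices. Finally, we consider i.i.d.\ Gaussian codebooks with $M$ exponential, and $N$ linear, in the blocklength. Here we find the exact exponents at all positive rates. Fixed filters are governed by the typical random coding exponent of the ensemble, and adaptive filters by its sphere-packing exponent.
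\end{abstract}

\section{Introduction}
Suppose that a receiver must decide which of $M$ known signals in $\bbR^T$ is present in white Gaussian noise. Correlating the observation with every signal produces a sufficient statistic. When correlators are expensive, one would rather use a smaller number $N$ of them and accept a statistic that is only approximately sufficient. How reliable can such a receiver be, and which $N$ filters should it use?

Pan, Li, Tan, and Eldar~\cite{Pan} studied this question through the error exponent. They took i.i.d.\ Gaussian signals with $T=\beta M\ge M$ and $N=\alpha M$, and formed the filters by applying a group Hadamard sensing matrix to the biorthogonal signals. The exponent they obtained is
\begin{equation}\label{eq:pan}
\frac{\beta-1+\alpha}{2}\log\Big(1+\frac{\alpha\,\mathrm{SNR}}{2}\Big).
\end{equation}
They posed two problems: to prove a converse valid for all sensing matrices, and to treat $M>T$, especially the exponentially large $M$ of channel coding.

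We take up the first problem in a more general form. The signal set is arbitrary, the filters may be designed for it in any way, and they may even be chosen one at a time in response to earlier outputs. We then solve the second problem for the Gaussian ensemble at every positive rate.

\subsection{Related Works}
Receivers with few correlators were developed for multiuser detection by Xie, Eldar, and Goldsmith~\cite{Xie}. For a general signal set, Davenport \emph{et al.}~\cite{Davenport} analyzed random projections, which multiply squared distances by about $N/T$. Reboredo \emph{et al.}~\cite{Reboredo} studied designed measurements for Gaussian mixtures in the low-noise limit.

The semidefinite program that we use is the relaxation of max-min distance analysis considered by Bian and Tao~\cite{Bian}. The difficulty lies in turning its solution into filters. With $m$ constraints, the rounding of Tantipongpipat \emph{et al.}~\cite{Tantipongpipat} adds about $\sqrt{2m}$ dimensions. Here $m=\binom M2$, so this costs about $M$ extra filters. The logarithmic rank reduction of~\cite{So} does not respect the constraint $\bX\preceq\bI$, which expresses the fact that a filter cannot amplify the signal without amplifying the noise. We show that $O(\sqrt{N\log M}+\log M)$ extra filters suffice. Our choice of random matrix is suggested by the formula of Derezi\'nski \emph{et al.}~\cite{Derezinski} for the expected projector of a sketch, and its analysis uses Gordon's theorem~\cite{Gordon}.

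Choosing filters adaptively is a form of controlled sensing. For a fixed number of hypotheses and memoryless observations, Nitinawarat, Atia, and Veeravalli~\cite{Nitinawarat} found the open-loop exponent and bounded the adaptive one. In our problem all filters see the same noise vector, so a useful measurement cannot be repeated. Greedy sensing under this noise model was studied for Gaussian priors by Braun, Pokutta, and Xie~\cite{Braun}. Our adaptive converse is a change of measure in the spirit of~\cite{Haroutunian,Arias}. Forming a short list and then resolving it is familiar from feedback communication (see, e.g.,~\cite{Xiang}), and the recursion that produces $1-1/e$ is that of~\cite{Nemhauser}.

For exponentially many signals we rely on Gallager's techniques~\cite{Gallager}. Without a constraint on the receiver, ensemble tightness of the random coding exponent goes back to~\cite{Gallager73}, and exponents of typical random codes to Barg and Forney~\cite{Barg}; see Merhav~\cite{Merhav} for Gaussian channels. The additional issue here is that the filters are chosen after the codebook has been seen.

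\subsection{Summary of Main Contributions}
Our bounds for arbitrary signal sets are non-asymptotic. The first two items describe what they give when both $N$ and minus the logarithm of the error probability grow faster than $\log M$.
\begin{itemize}
\item First, we determine the exponent of the best fixed filter bank, up to a factor $1+o(1)$, for every signal set. A bank attaining it is obtained from one semidefinite program and one Gaussian matrix.
\item Second, we determine the exponent of the best adaptive receiver, up to a factor $1-1/e-o(1)$, for every signal set. We also show that two stages at least double the fixed-filter exponent, until the exponent of the full matched filter bank is reached.
\item Finally, for i.i.d.\ Gaussian codebooks of positive rate and $N$ proportional to $T$, we find the exact exponents of both types of receiver, both on average and for typical codebooks. Below capacity, an adaptive receiver can omit a constant fraction of the $T$ dimensions at no cost in exponent if and only if the rate is below the critical rate.
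\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:model} defines the receivers. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} draws their consequences. The proofs are in Section~\ref{sec:proofs}, apart from two lemmas proved in the appendices. Section~\ref{sec:conclusion} lists what remains open.

\section{Receivers with $N$ Filters}\label{sec:model}
Let $\bs_1,\ldots,\bs_M\in\bbR^T$ be distinct, with $M\ge2$, and write $\bD_{ij}=\bs_i-\bs_j$. The observation is $\by=\bs_i+\bz$, where $i$ is uniform on $[M]=\{1,\ldots,M\}$ and $\bz\sim\mathcal N(0,\bI)$. Logarithms are natural.

\subsection{Fixed and Adaptive Filters}
A receiver with $N\le T$ filters computes $u_k=\langle\bh_k,\by\rangle$ for $k=1,\ldots,N$ and decides from $\bu=(u_1,\ldots,u_N)$. The filters and the decision rule may depend on the signals. The receiver is \emph{adaptive} if $\bh_k$ may also depend on $u_1,\ldots,u_{k-1}$, and \emph{fixed} otherwise. Only inner products with $\by$ are counted. Randomization cannot lower the best average error probability, so we take receivers to be deterministic.

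By Gram--Schmidt orthogonalization we may assume that the matrix $\bH(\bu)$ with rows $\bh_k^\top$ has orthonormal rows. Given the earlier outputs, the noise in a new orthogonal direction is standard Gaussian. Hence, when $\by$ has mean $\bs\in\bbR^T$, the density of $\bu$ is
\begin{equation}\label{eq:density}
p_{\bs}(\bu)=(2\pi)^{-N/2}\exp\big(-\tfrac12\|\bu-\bH(\bu)\bs\|^2\big).
\end{equation}
We write $p_i=p_{\bs_i}$, let $\bP=\bH^\top\bH$ be the projector onto the span of the filters, and put $\bP^\perp=\bI-\bP$.

For a fixed bank, let $w=\frac18\min_{i\ne j}\|\bP\bD_{ij}\|^2$. Its maximum likelihood (ML) error probability $\Pe$ satisfies
\begin{equation}\label{eq:basic}
\frac1M e^{-w-\sqrt{2w}}\le \Pe\le\frac1M\sum_{i\ne j}e^{-\|\bP\bD_{ij}\|^2/8}\le Me^{-w}.
\end{equation}
The upper bound is the union bound. The lower bound comes from the closest pair and the Gaussian tail estimate $2Q(x)=e^{-x^2/2}\,\bbE e^{-x|g|}\ge e^{-x^2/2-x}$, where $g\sim\mathcal N(0,1)$.

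\subsection{Problem Statement}
Let $P_\fix(N)$ and $P_\ad(N)$ be the infima of the error probability over fixed and adaptive receivers, and let $P_\ML$ be the ML error probability given all of $\by$. Then $P_\ML\le P_\ad(N)\le P_\fix(N)$. With $D=\frac18\min_{i\ne j}\|\bD_{ij}\|^2$, inequality~\eqref{eq:basic} gives
\begin{equation}\label{eq:full}
D-\log M\le-\log P_\ML\le D+\sqrt{2D}+\log M .
\end{equation}
We seek the quantities that replace $D$ when only $N$ filters are available. Since the signals are arbitrary, we leave the exponents unnormalized:
\[
E_\fix(N)=-\log P_\fix(N),\qquad E_\ad(N)=-\log P_\ad(N).
\]

\section{Main Results}\label{sec:main}
\subsection{Fixed Filters}
\begin{definition}[Relaxed distance]
For $1\le N\le T$, let
\[
W(N)=\frac18\ \max_{0\preceq\bX\preceq\bI,\ \tr\bX\le N}\ \min_{i\ne j}\ \bD_{ij}^\top\bX\bD_{ij}.
\]
\end{definition}

\begin{theorem}\label{thm:fixed}
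For every signal set and every $N\le T$,
\begin{equation}\label{eq:fixed}
\bigg(1-9\sqrt{\frac{\log M}{N}}\bigg)W(N)-\log M\le E_\fix(N)\le W(N)+\sqrt{2W(N)}+\log M .
\end{equation}
\end{theorem}
The error terms do not depend on $T$ or on the conditioning of the signal set.

\subsection{Adaptive Filters}
For a distribution $\pi$ on $[M]$, let $\bC_\pi$ be the covariance matrix of $\bs_i$ when $i\sim\pi$. For $\bC\succeq0$, let $\|\bC\|_{(n)}$ be the sum of its $n$ largest eigenvalues (the Ky Fan norm).

\begin{definition}[Least favorable variance]
For $1\le n\le T$, let
\[
V(n)=\min_{\pi:\ \|\pi\|_\infty\le1/2}\ \frac{\|\bC_\pi\|_{(n)}}{2(1-\|\pi\|_\infty)} .
\]
\end{definition}

\begin{theorem}\label{thm:adaptive}
For every signal set and all $1\le n,N\le T$,
\begin{align}
P_\ad(N)&\ge\frac1{8M}\,e^{-V(N)},\label{eq:adconv}\\
P_\ad(N)&\le P_\ML+\exp\big\{-(1-e^{-N/n}-12\delta)\,V(n)\big\},\label{eq:greedy}\\
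P_\ad(N)&\le P_\ML+\exp\big\{-(1-13\eta)\,2W(N)\big\},\label{eq:twostage}
\end{align}
where
\[
\delta=\Big(\frac{\log M}{\min\{n,V(n)\}}\Big)^{1/4},\qquad
\eta=\Big(\frac{\log M}{\min\{N,W(N)\}}\Big)^{1/2}.
\]
The bound~\eqref{eq:twostage} is attained with two batches of filters.
\end{theorem}

The bound~\eqref{eq:greedy} is attained by the following \emph{greedy receiver}. Let $L$ be the smallest even integer that is at least $\max\{1/\delta,\,3V(n)/(n\delta^3)\}$, and let $\kappa=(L-1)/(2L^2)$. The receiver keeps a pool, initially $[M]$, and a list, initially empty. In each of $N$ rounds it forms the distribution $\pi_i\propto p_i^{1/L}$ on the pool, where $p_i$ is the likelihood of the outputs so far. It is idle if the pool is empty.
\begin{itemize}
\item If some $\pi_i>\delta$, it moves one such $i$ from the pool to the list.
\item Otherwise it applies a unit filter $\bh$, orthogonal to the earlier ones, that minimizes
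\begin{equation}\label{eq:rule}
\sum_{i,j}\pi_i\pi_j\exp\big(-\kappa\langle\bh,\bD_{ij}\rangle^2\big).
\end{equation}
\end{itemize}
Afterwards it applies the matched filter of each listed signal and makes the ML decision within the list. At most $N$ filters are used in total.

\subsection{Exponentially Many Signals}
Now let the entries of the signals be i.i.d.\ $\mathcal N(0,\Gamma)$, where $\Gamma>0$ is the signal-to-noise ratio. The quantities $P_\fix(N)$ and $P_\ad(N)$ become random variables.

\begin{definition}[Exponents of the i.i.d.\ Gaussian ensemble]
Let $E_0(\rho)=\frac\rho2\log(1+\frac\Gamma{1+\rho})$ and $\Ex(\rho)=\frac\rho2\log(1+\frac\Gamma{2\rho})$. The random coding, sphere-packing and typical random coding exponents are
\begin{gather*}
\Er(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},\qquad
\Esp(R)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\},\\
\Etrc(R)=\max\Big\{\Er(R),\ \sup_{\rho\ge1}\{\Ex(\rho)-(2\rho-1)R\}\Big\}.
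\end{gather*}
The critical rate is $\Rcr=E_0'(1)$.
\end{definition}
Both $E_0$ and $\Ex$ are strictly concave, with $\Ex(1)=E_0(1)$ and $\Ex(\rho)<E_0(2\rho-1)$ for $\rho>1$. It follows that the three exponents coincide for $R\ge\Rcr$, while
\begin{equation}\label{eq:order}
E_0(1)-R=\Er(R)\le\Etrc(R)<\Esp(R)\qquad\text{for }0<R<\Rcr .
\end{equation}

\begin{theorem}\label{thm:coding}
Fix $R>0$ and $0<\gamma\le1$. Let $M=\lceil e^{TR}\rceil$ and $N=\lceil\gamma T\rceil$. For i.i.d.\ Gaussian signals, as $T\to\infty$,
\begin{align}
-\tfrac1T\log\bbE P_\fix(N)&\to\min\{\Er(R),\ \gamma\Etrc(R/\gamma)\},\label{eq:avgfix}\\
-\tfrac1T\log\bbE P_\ad(N)&\to\min\{\Er(R),\ \gamma\Esp(R/\gamma)\}.\label{eq:avgad}
\end{align}
Moreover, in probability,
\begin{equation}\label{eq:typical}
\tfrac1TE_\fix(N)\to\gamma\Etrc(R/\gamma),\qquad
\tfrac1TE_\ad(N)\to\min\{\Etrc(R),\ \gamma\Esp(R/\gamma)\}.
\end{equation}
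\end{theorem}

\section{Examples and Discussions}\label{sec:examples}
We begin with the asymptotic form of Theorems~\ref{thm:fixed} and~\ref{thm:adaptive}.

\begin{corollary}\label{cor}
Consider any sequence of signal sets and numbers of filters with $N/\log M\to\infty$. Put $U=\min\{D,V(N)\}$.
\begin{itemize}
\item[(a)] If $W(N)/\log M\to\infty$, then $E_\fix(N)=(1+o(1))W(N)$ and $E_\ad(N)\ge(1-o(1))\min\{D,2W(N)\}$.
\item[(b)] If $U/\log M\to\infty$, then $(1-1/e-o(1))U\le E_\ad(N)\le(1+o(1))U$.
\item[(c)] If $D/\log M\to\infty$ and the signals span an affine space of dimension $d\le2N$, then $E_\ad(N)=(1+o(1))D$.
\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from~\eqref{eq:full} and the two theorems, with $n=N$. For (c), take $\bX$ to be $\min\{1,N/d\}$ times the projector onto the span of the $\bD_{ij}$. This gives $W(N)\ge\min\{1,N/d\}D\ge D/2$, and (a) and~\eqref{eq:full} apply.
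\end{proof}

By the converse bounds, the hypothesis of (a) holds whenever $E_\fix(N)/\log M\to\infty$, and that of (b) whenever $E_\ad(N)/\log M\to\infty$. Since $U$ is proportional to the signal energy, the factor $1-1/e$ in (b) amounts to less than $2$~dB. If the greedy receiver is given $5N$ filters, \eqref{eq:greedy} reduces its loss against the best $N$-filter receiver to less than $0.03$~dB.

\emph{Orthogonal signals.} For every signal set, $V(N)\ge2W(N)$. Indeed, for the optimal $\bX$,
\[
\|\bC_\pi\|_{(N)}\ge\tr(\bX\bC_\pi)=\tfrac12\sum_{i\ne j}\pi_i\pi_j\bD_{ij}^\top\bX\bD_{ij}\ge4W(N)(1-\|\pi\|_\infty).
\]
For orthogonal signals of equal energy and $N\le M-1$, the uniform $\pi$ gives $V(N)\le2DN/(M-1)$. Together with the lower bound on $W$ in the proof above, this yields
\[
V(N)=2W(N)=\frac{2DN}{M-1}.
\]
Under the hypotheses of Corollary~\ref{cor}(a), the fixed and adaptive exponents are therefore asymptotic to $DN/M$ and $D\min\{1,2N/M\}$. The fraction one half in Corollary~\ref{cor}(c) thus cannot be reduced.

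This example also shows that no deterministic sensing matrix improves on~\eqref{eq:pan}. Let $\bm\Pi$ project onto the row space of such a matrix of rank $N$, and let $\mathbf e_i$ be the standard basis vectors. By the Wishart lemma of~\cite{Pan}, the squared distance between the filtered signals $i$ and $j$ has the law of $\mathrm{SNR}\,\|\bm\Pi(\mathbf e_i-\mathbf e_j)\|^2\chi^2_{T-M+N}$. Some pair has $\|\bm\Pi(\mathbf e_i-\mathbf e_j)\|^2\le2N/(M-1)$, and the average error probability of that pair has exponent at most~\eqref{eq:pan}.

\emph{Clustered signals.} Adaptivity can gain much more than a factor of two. Place $K$ copies of an orthogonal signal set in mutually orthogonal subspaces, and translate them far apart along one further axis. Every feasible $\bX$ has trace at most $N/K$ on one of the subspaces, so $W(N)$ falls by a factor of at least $K$. An adaptive receiver identifies the copy with one filter and spends the others on that copy.

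\emph{Gaussian codes.} A fixed bank chosen without regard to the signals has average exponent $\gamma\Er(R/\gamma)$, by rotation invariance. Theorem~\ref{thm:coding} shows that knowledge of the signals replaces $\Er$ by $\Etrc$, and that adaptivity replaces it by $\Esp$, until the exponent $\Er(R)$ of the full receiver is reached. In all three cases the exponent is positive exactly for $R<\frac\gamma2\log(1+\Gamma)$. If $R<\Rcr$, then by~\eqref{eq:order} some $\gamma<1$ costs an adaptive receiver nothing, both on average and for typical codebooks. If $\Rcr\le R<\frac12\log(1+\Gamma)$, every $\gamma<1$ lowers the exponent.

\section{Proof of Main Results}\label{sec:proofs}
Theorem~\ref{thm:fixed} rests on a way of rounding $\bX$ to a projector. For the greedy receiver, we show that a single potential both bounds the probability of missing the true signal and limits how much signal variance has already been measured. Until the potential is small, a useful new direction therefore exists. In Theorem~\ref{thm:coding}, the converse events fail with doubly exponentially small probability, which allows a union bound over all filter banks.

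\subsection{Preliminaries}
For a tuple $A=(i_1,\ldots,i_L)\in[M]^L$, let
\[
\bar\bs_A=\frac1L\sum_a\bs_{i_a},\qquad \bC_A=\frac1{L^2}\sum_{a<b}\bD_{i_ai_b}\bD_{i_ai_b}^\top
\]
be its empirical mean and covariance. Expanding the squares in~\eqref{eq:density} gives, for every receiver,
\begin{equation}\label{eq:tuple}
\prod_{a=1}^Lp_{i_a}(\bu)^{1/L}=p_{\bar\bs_A}(\bu)\exp\big(-\tfrac12\tr(\bP\bC_A)\big).
\end{equation}

We use Gordon's theorem~\cite{Gordon}, combined with Gaussian concentration, in the following form. Let $\bG\in\bbR^{N\times T}$ and $\bg\in\bbR^T$ have i.i.d.\ standard Gaussian entries. If $\mathcal S$ is a closed set of unit vectors, $t\ge0$, and $\sqrt N-\frac12>\bbE\max_{\bzeta\in\mathcal S}\langle\bg,\bzeta\rangle+t$, then $\ker\bG$ meets $\mathcal S$ with probability at most $e^{-t^2/2}$.

\begin{lemma}\label{lem:round}
Let $0\preceq\bX\prec\bI$ and $t\ge0$, with $\sqrt N\ge\sqrt{\tr\bX}+2+t$. Let $\bP$ project onto the row space of $\bG\bX^{1/2}(\bI-\bX)^{-1/2}$. Then, for each $\bv\in\bbR^T$,
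\[
\bbP\big(\|\bP\bv\|^2<\bv^\top\bX\bv\big)\le e^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
We may assume $\bv^\top\bX\bv>0$. Put $\bB=(\bI-\bX)^{1/2}$, $\bq=\bB^{-1}(\bv-\bP\bv)$ and $\bzeta=\bX^{1/2}\bq$, so that $\bG\bzeta=0$. Since $\|\bq\|^2=\|\bzeta\|^2+\|\bB\bq\|^2$,
\[
\|\bq-\bB\bv\|^2=\|\bzeta\|^2+\|\bB\bq-\bv\|^2-\bv^\top\bX\bv=\|\bzeta\|^2+\|\bP\bv\|^2-\bv^\top\bX\bv .
\]
On the event in question, therefore, $\|\bq-\bB\bv\|<\|\bzeta\|$. Write $\bzeta=\bX^{1/2}\bB\bv+\bX^{1/2}(\bq-\bB\bv)$. The second term has norm less than $\|\bzeta\|$, so the first has norm less than $2\|\bzeta\|$. If $\mathbf a$ is the unit vector along $\bX^{1/2}\bB\bv$, then $\bzeta/\|\bzeta\|$ is a unit vector in the deterministic set
\[
\{c\,\mathbf a+\bX^{1/2}\mathbf e:\ 0\le c\le2,\ \|\mathbf e\|\le1\}.
\]
The expected maximum of $\langle\bg,\cdot\rangle$ on this set is $2\bbE\langle\bg,\mathbf a\rangle_++\bbE\|\bX^{1/2}\bg\|\le1+\sqrt{\tr\bX}$. Gordon's theorem completes the proof.
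\end{proof}

The next lemma, proved in Appendix~\ref{app:step}, measures the progress made by one greedy filter. We write $\pi|B$ for $\pi$ conditioned on a set $B$.

\begin{lemma}\label{lem:step}
Let $0<\delta\le1/12$ and $v>0$, and let $L\ge\max\{1/\delta,\,3v/(2\delta^3)\}$ be even. Suppose that $\lambda_{\max}(\bP^\perp\bC_{\pi|B}\bP^\perp)\ge v$ whenever $\pi(B)\ge1-\delta$. If $\bh$ minimizes~\eqref{eq:rule} over unit vectors in the range of $\bP^\perp$, then
\[
\bbE_{A\sim\pi^L}\exp\big(-\tfrac12\bh^\top\bC_A\bh\big)\le\exp\big(-(1-6\delta)v/2\big).
\]
\end{lemma}

We also need two facts about Gaussian signals. For $\rho\ge0$, put $\tau_\rho^2=1+\Gamma/(1+\rho)$ and $d_\rho=(1+\Gamma)/\tau_\rho^2$. Differentiation gives
\begin{equation}\label{eq:deriv}
E_0'(\rho)=\log\tau_\rho-\frac{d_\rho-1}{2(1+\rho)} .
\end{equation}

\begin{lemma}\label{lem:ball}
Let $\bs\sim\mathcal N(0,\Gamma\bI_n)$, and let $\bu\in\bbR^n$ be deterministic with $\|\bu\|^2/n\to\tau_\rho^2$. For every fixed $\epsilon>0$,
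\[
\bbP\big(\|\bu-\bs\|^2\le n(d_\rho+o(1))\big)\le e^{-nE_0'(\rho)+o(n)},\qquad
\bbP\big(\|\bu-\bs\|^2\le n(d_\rho+\epsilon)\big)\ge e^{-nE_0'(\rho)-o(n)}.
\]
\end{lemma}
\begin{proof}
Tilt the law of $\bs$ by $\exp(-\frac{\|\bu-\bs\|^2}{2(1+\rho)})$, whose mean is $\tau_\rho^{-n}\exp(-\frac{n+o(n)}{2(1+\rho)})$. Markov's inequality and~\eqref{eq:deriv} give the first bound. Under the tilted Gaussian law, $\|\bu-\bs\|^2/n\to d_\rho$ in probability, and the log-likelihood ratio divided by $n$ tends to $E_0'(\rho)$. This gives the second bound.
\end{proof}

\begin{lemma}\label{lem:second}
Let $0<r<\Rcr$, and let $\Pe$ be the ML error probability of $m=e^{nr+o(n)}$ independent $\mathcal N(0,\Gamma\bI_n)$ signals. Then $\bbE\Pe\ge e^{-n\Er(r)-o(n)}$. Also, $\Pe\ge e^{-n\Etrc(r)-o(n)}$ with probability at least $e^{-o(n)}$.
\end{lemma}
This is a version, for the i.i.d.\ Gaussian ensemble, of the converses in~\cite{Gallager73,Barg}. A proof is included in Appendix~\ref{app:second}.

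\subsection{Proof of Theorem~\ref{thm:fixed}}
Every projector of rank at most $N$ is feasible in the definition of $W(N)$. Thus $w\le W(N)$ for every bank, and~\eqref{eq:basic} gives the upper bound.

For the lower bound, put $\epsilon=9\sqrt{(\log M)/N}$; we may assume $\epsilon<1$. Let $\bX$ be $1-\epsilon$ times an optimal matrix, and let $t=2\sqrt{\log M}$. Since $M\ge2$,
\[
\sqrt{\tr\bX}\le(1-\epsilon/2)\sqrt N=\sqrt N-4.5\sqrt{\log M}\le\sqrt N-2-t .
\]
Apply Lemma~\ref{lem:round} to the $\binom M2$ differences. With probability at least $1/2$, the rows of $\bG\bX^{1/2}(\bI-\bX)^{-1/2}$ form a bank with
\begin{equation}\label{eq:bank}
w\ge\big(1-9\sqrt{(\log M)/N}\big)W(N).
\end{equation}
Now use~\eqref{eq:basic}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:adaptive}}
\begin{proof}[Proof of~\eqref{eq:adconv}]
Let $\pi$ attain $V=V(N)$. Put $\bar\bs=\sum_i\pi_i\bs_i$ and $\Lambda_i=\log(p_{\bar\bs}/p_i)$. For any adaptive receiver and every $\bu$, \eqref{eq:density} gives
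\[
\sum_i\pi_i\Lambda_i(\bu)=\tfrac12\tr(\bP\bC_\pi)\le\tfrac12\|\bC_\pi\|_{(N)}=(1-\|\pi\|_\infty)V .
\]
Under $p_{\bar\bs}$ the variable $\sum_i\pi_ie^{-\Lambda_i}$ has mean one, so it is at most $2$ on a set $\mathcal G$ of probability at least $1/2$. Let $j=j(\bu)$ be the decision. On $\mathcal G$ we have $-\pi_j\Lambda_j\le\pi_j\log(2/\pi_j)\le\log2$, because $\pi_j\le1/2$. Hence
\[
\sum_{i\ne j}\pi_i\Lambda_i\le(1-\pi_j)(V+2\log2),
\]
and some $i\ne j$ has $p_i\ge\frac14e^{-V}p_{\bar\bs}$. The error probability is $\frac1M\int\sum_{i\ne j(\bu)}p_i(\bu)\,\mathrm d\bu$, and restricting the integral to $\mathcal G$ proves the claim.
\end{proof}

Both achievability bounds use receivers that end by applying the matched filters of a list of signals. Such a receiver is correct if the transmitted signal is on the list and the unconstrained ML decision is correct. Its error probability is therefore at most
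\begin{equation}\label{eq:list}
P_\ML+P_{\mathrm{miss}},
\end{equation}
where $P_{\mathrm{miss}}$ is the probability that the transmitted signal is not listed.

\begin{proof}[Proof of~\eqref{eq:greedy}]
Write $V=V(n)$ and $V'=(1-8\delta)V$; we may assume $\delta<1/12$. In a round without a filter, set $\bh_k=0$ and let $u_k$ be an independent standard Gaussian variable that the receiver ignores. Then~\eqref{eq:density} and~\eqref{eq:tuple} hold for each prefix $u^k=(u_1,\ldots,u_k)$. Let $\mathcal U_k$ be the pool after $k$ rounds, and define
\[
\Phi_k=\Big(\sum_{i\in\mathcal U_k}p_i(u^k)^{1/L}\Big)^L,\qquad
q_k=M^{-L}\sum_{A\in[M]^L}p_{\bar\bs_A}(u^k),\qquad
Y_k=\frac{\Phi_k}{M^Lq_k}.
\]
Thus $q_k$ is the density of $u^k$ under the law $\bbQ$ in which $\by$ has mean $\bar\bs_A$ for a uniformly random tuple $A$. We have $Y_0=1$ and
\begin{equation}\label{eq:miss}
P_{\mathrm{miss}}=\frac1M\int\sum_{i\in\mathcal U_N}p_i\le\frac1M\int\Phi_N=M^{L-1}\,\bbE_\bbQ Y_N .
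\end{equation}
We claim that
\begin{equation}\label{eq:recursion}
\bbE_\bbQ[Y_{k+1}\mid u^k]\le e^{-V'/n}\,Y_k^{1-1/n}.
\end{equation}

This is trivial for an empty pool. Otherwise put $\ell=-\log Y_k$, and let $\pi$ and $\bP$ be the current distribution and projector. By~\eqref{eq:tuple}, $\pi^L(A)=p_{\bar\bs_A}e^{-\tr(\bP\bC_A)/2}/\Phi_k$ for $A\in\mathcal U_k^L$. Consequently
\[
\bbE_{A\sim\pi^L}\,e^{\tr(\bP\bC_A)/2}\le M^Lq_k/\Phi_k=e^\ell .
\]
Since $\bbE_{A\sim\pi^L}\bC_A=(1-1/L)\bC_\pi$, Jensen's inequality gives
\begin{equation}\label{eq:used}
0\le\tfrac12(1-\delta)\tr(\bP\bC_\pi)\le\ell .
\end{equation}
To prove~\eqref{eq:recursion}, we must show that the next round multiplies $Y_k$ by at most $e^{-(V'-\ell)/n}$ in conditional expectation.

If a signal is moved to the list, the factor is at most $(1-\delta)^L\le e^{-V/n}$, which suffices. If a filter $\bh$ is applied, expand $\Phi_{k+1}$ over tuples and integrate over $u_{k+1}$. This shows that the factor is
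\[
\bbE_{A\sim\pi^L}\exp(-\tfrac12\bh^\top\bC_A\bh)\le1 .
\]
We may thus assume $\ell<V'$. Let $\pi(B)\ge1-\delta$ and write $\bC=\bC_{\pi|B}$. No weight of $\pi|B$ exceeds $2\delta$, so $\|\bC\|_{(n)}\ge2(1-2\delta)V$. Also $\bC\preceq\bC_\pi/(1-\delta)$, so~\eqref{eq:used} gives $\tr(\bP\bC)\le2\ell/(1-2\delta)$. The triangle inequality, applied to $\bC=\bC^{1/2}\bP\bC^{1/2}+\bC^{1/2}\bP^\perp\bC^{1/2}$, yields
\[
\|\bC\|_{(n)}\le\tr(\bP\bC)+n\lambda_{\max}(\bP^\perp\bC\bP^\perp).
\]
Hence Lemma~\ref{lem:step} applies with
\[
v=\frac2n\Big((1-2\delta)V-\frac{\ell}{1-2\delta}\Big)\in(0,\,2V/n].
\]
As $(1-6\delta)v/2\ge(V'-\ell)/n$, this proves~\eqref{eq:recursion}.

The right side of~\eqref{eq:recursion} is concave in $Y_k$. So $\mu_k=-\log\bbE_\bbQ Y_k$ satisfies $\mu_0=0$ and $\mu_{k+1}\ge V'/n+(1-1/n)\mu_k$, whence $\mu_N\ge(1-e^{-N/n})V'$. Finally, $\log M=\delta^4\min\{n,V\}$ gives
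\[
L\log M\le\Big(2+\frac1\delta+\frac{3V}{n\delta^3}\Big)\log M\le4\delta V .
\]
Substitution in~\eqref{eq:miss} and~\eqref{eq:list} completes the proof.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:twostage}]
We may assume $\eta<1/13$. Let $L=\lceil1/\eta\rceil$ and $N'=N-L+1$. Since $N\ge(\log2)/\eta^2$, we have $N'\ge(1-1.5\eta)N$. Scaling $\bX$ shows that $W(N')\ge(N'/N)W(N)$. By~\eqref{eq:bank}, there is a bank of $N'$ filters with $w\ge(1-9.6\eta)(1-1.5\eta)W(N)$.

Apply this bank and list the $L-1$ most likely signals, or all signals if $M<L$. If $i$ is not listed, there is a tuple $A$ of $L$ distinct indices, beginning with $i$, for which $p_i\le\prod_ap_{i_a}^{1/L}$. For such a tuple $\frac12\tr(\bP\bC_A)\ge2w(1-1/L)$. Summing over tuples and integrating~\eqref{eq:tuple},
\[
P_{\mathrm{miss}}\le M^{L-1}e^{-2w(1-\eta)} .
\]
Since $(L-1)\log M\le\eta W(N)$, the claim follows from~\eqref{eq:list}.
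\end{proof}

\subsection{Proof of Theorem~\ref{thm:coding}}
Put $r=R/\gamma$. ``With high probability'' means with probability tending to one over the choice of the signals.

\begin{proof}[Achievability of~\eqref{eq:avgad}]
Observe the first $n$ samples of $\by$ and list the $L$ most likely signals. Suppose that $\bs_1$ is sent, let $0\le\rho\le L$, and put $\xi=\bbE[(p_2/p_1)^{1/(1+\rho)}\mid\bs_1,\bu]$. The conditional probability of a miss is at most $\min\{1,(M\xi)^L\}\le(M\xi)^\rho$. A Gaussian integral now gives Gallager's list bound~\cite{Gallager},
\begin{equation}\label{eq:gallager}
\bbE P_{\mathrm{miss}}\le M^\rho e^{-nE_0(\rho)} .
\end{equation}
With $L=1$ and $n=T$, this shows that $\bbE P_\ML$ has exponent at least $\Er(R)$. With $L$ an arbitrarily large constant and $n=N-L$, the exponent of $\bbE P_{\mathrm{miss}}$ is at least $\gamma\Esp(r)$. Apply~\eqref{eq:list}.
\end{proof}

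\begin{proof}[Achievability of~\eqref{eq:avgfix}]
If $r\ge\Rcr$, use~\eqref{eq:gallager} with $L=1$ and $n=N$. Suppose that $r<\Rcr$. By~\eqref{eq:order} it suffices to achieve $\min\{E_1,E_2\}$ for each $\rho\ge1$, where
\[
E_1=\gamma\Ex(\rho)-(2\rho-1)R,\qquad E_2=E_0(1)-R .
\]
The bank will consist of the first $n$ samples and a bounded number of matched filters that separate unusually close pairs.

Fix $\epsilon>0$ and a large integer $K$, and let $n=N-2K-2K^2$. Let $\bP_0$ project onto the first $n$ coordinates, and let $\bP_i$ project onto the span of these coordinates and $\bs_i$. For $i\ne j$, define
\begin{align*}
a_{ij}&=e^{-\|\bP_0\bD_{ij}\|^2/8},&\theta&=\big(e^{\epsilon T}M^2\,\bbE a_{12}^{1/\rho}\big)^\rho,\\
b_{ij}&=e^{-\|\bP_i\bD_{ij}\|^2/8},&\theta_i&=\big(e^{\epsilon T}M\,\bbE[b_{ij}^{1/\rho}\mid\bs_i]\big)^\rho .
\end{align*}
Call the pair $\{i,j\}$ \emph{bad} if $a_{ij}>\theta$, and call $j$ a \emph{neighbor} of $i$ if $b_{ij}>\theta_i$. By Markov's inequality, a pair is bad with probability at most $e^{-\epsilon T}/M^2$. Given $\bs_i$, the other indices are neighbors of $i$ independently, each with probability at most $e^{-\epsilon T}/M$. Outside an event of probability $(M+1)e^{-\epsilon KT}$, there are therefore fewer than $K$ disjoint bad pairs, and each index has fewer than $K$ neighbors.

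In that case take a maximal family of disjoint bad pairs. Add to the bank the matched filters of its members and of their neighbors. At most $N$ filters are used. Every bad pair contains a member $i$ of the family. Its other index $j$ either satisfies $b_{ij}\le\theta_i$ or is a neighbor of $i$, in which case $\bP\bD_{ij}=\bD_{ij}$. Thus~\eqref{eq:basic} gives
\[
M\Pe\le\sum_{i\ne j}\Big(a_{ij}\mathbf 1\{a_{ij}\le\theta\}+2b_{ij}\mathbf 1\{b_{ij}\le\theta_i\}+e^{-\|\bD_{ij}\|^2/8}\Big).
\]
Using $a\mathbf 1\{a\le\theta\}\le\theta^{1-1/\rho}a^{1/\rho}$, and the same for $b_{ij}$, we obtain
\begin{equation}\label{eq:four}
\bbE P_\fix(N)\le\theta/M+2\bbE\theta_1+Me^{-TE_0(1)}+(M+1)e^{-\epsilon KT}.
\end{equation}

The first term has exponent $E_1-\epsilon\rho$ and the third has exponent $E_2$. The last is negligible for large $K$. For the second, put $p=\Gamma/4$ and $x=p/\rho$. Since $\bP_1\bs_1=\bs_1$, a Gaussian integral gives
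\[
\bbE[b_{12}^{1/\rho}\mid\bs_1]\le(1+x)^{-n/2}\exp\Big(-\frac{\|\bs_1\|^2}{8\rho(1+x)}\Big).
\]
So $\bbE\theta_1$ has exponent at least $E_3-\epsilon\rho$, where
\[
E_3=\frac{\gamma\rho}2\log(1+x)+\frac12\log\Big(1+\frac p{1+x}\Big)-\rho R .
\]
It remains to check that $E_3\ge\min\{E_1,E_2\}$. Let $\lambda=\log(1+x)/\log(1+2x)\in[\frac12,1]$. Then
\[
\lambda E_1+(1-\lambda)E_2=\frac{\gamma\rho}2\log(1+x)+\frac{1-\lambda}2\log(1+2p)-\big(1+2\lambda(\rho-1)\big)R ,
\]
and $1+2\lambda(\rho-1)\ge\rho$. For fixed $x$, the quantity $\log(1+\frac t{1+x})$ is a convex function of $\log(1+2t)$ that vanishes at zero. The ratio of the two therefore increases with $t$. It equals $1-\lambda$ at $t=x$, so it is at least $1-\lambda$ at $t=p$. Hence $E_3\ge\lambda E_1+(1-\lambda)E_2$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Achievability of~\eqref{eq:typical}]
For fixed filters and $r\ge\Rcr$, apply Markov's inequality to~\eqref{eq:gallager}. For $r<\Rcr$, there is no bad pair with high probability. The first $n$ samples then have error probability at most $\frac1M\sum_{i\ne j}a_{ij}\mathbf 1\{a_{ij}\le\theta\}$, a variable of mean at most $\theta/M$. Markov's inequality and optimization over $\rho$ give the exponent $\gamma\Etrc(r)$. At $\gamma=1$, this shows that $P_\ML$ has exponent at least $\Etrc(R)$ in probability. For adaptive filters, combine this with~\eqref{eq:list}, \eqref{eq:gallager} and Markov's inequality.
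\end{proof}

For the converses, note that $\max_i\|\bs_i\|\le T$ with high probability. The $N\times T$ matrices with orthonormal rows have a $1/T$-net in operator norm, of size at most $(1+2T)^{NT}$. Replacing $\bH$ by the nearest point of the net moves each $\bH\bs_i$ by at most $1$. For each fixed $\bH$, the vectors $\bH\bs_i$ are independent $\mathcal N(0,\Gamma\bI_N)$.

\begin{proof}[Converse for adaptive filters]
Fix $\epsilon>0$ and $\rho\ge0$ with $E_0'(\rho)<r$. Let $\mathcal B\subset\bbR^N$ be the ball of radius $\tau_\rho\sqrt N$ about the origin. For fixed $\bH$ and $\bu\in\mathcal B$, count the indices $i$ with $\|\bu-\bH\bs_i\|^2\le N(d_\rho+\epsilon)$. The Gaussian measure of a ball decreases as its center moves away from the origin. By Lemma~\ref{lem:ball}, the count is therefore binomial with mean at least $\mu=Me^{-NE_0'(\rho)-o(N)}$, which is exponentially large. It falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

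Take a union bound over the net of matrices and a $1$-net of $\mathcal B$. With high probability, for \emph{every} $\bH$ and every $\bu\in\mathcal B$, at least $\mu/2$ indices satisfy $\|\bu-\bH\bs_i\|\le\sqrt{N(d_\rho+\epsilon)}+2$. This applies in particular to $\bH=\bH(\bu)$ for any adaptive receiver. At most one of these indices is the decision at $\bu$, so~\eqref{eq:density} gives
\[
P_\ad(N)\ge\frac{\mu/2-1}{M}\,\mathrm{vol}(\mathcal B)\,(2\pi)^{-N/2}e^{-N(d_\rho+\epsilon)/2-o(N)} .
\]
Now $\mathrm{vol}(\mathcal B)=(2\pi e\tau_\rho^2)^{N/2}e^{o(N)}$. By~\eqref{eq:deriv}, the exponent per filter of the right side is
\[
E_0'(\rho)+\frac{d_\rho-1}2-\log\tau_\rho+\frac\epsilon2=E_0(\rho)-\rho E_0'(\rho)+\frac\epsilon2 .
\]
Since $E_0'$ decreases continuously to zero, the infimum of $E_0(\rho)-\rho E_0'(\rho)$ over the admissible $\rho$ is $\Esp(r)$. Thus, for each $\epsilon>0$, with high probability
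\begin{equation}\label{eq:c1}
\tfrac1TE_\ad(N)\le\gamma\Esp(r)+\epsilon .
\end{equation}
\end{proof}

\begin{proof}[Converse for fixed filters]
We show that, for each $\epsilon>0$, with high probability
\begin{equation}\label{eq:c2}
\tfrac1TE_\fix(N)\le\gamma\Etrc(r)+\epsilon .
\end{equation}
For $r\ge\Rcr$ this follows from~\eqref{eq:c1}. Otherwise fix $0<\epsilon'<r$, and form $\lfloor e^{\epsilon'N}\rfloor$ disjoint subcodes of equal size $e^{N(r-\epsilon')+o(N)}$. For any $\bH$, the sum of the conditional error probabilities of the whole code is at least the corresponding sum for the ML detector of any one subcode. For fixed $\bH$ the filtered subcodes are independent, and Lemma~\ref{lem:second} applies to each. Hence
\[
\Pe(\bH)\ge e^{-N(\Etrc(r-\epsilon')+\epsilon')-o(N)},
\]
except with probability $\exp(-e^{\epsilon'N-o(N)})$. With high probability this holds at all points of the net.

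If two Gaussian laws with identity covariance have means within distance $1$, H\"older's inequality gives $\bbP'(\mathcal E)\le e^{k/2}\,\bbP(\mathcal E)^{1-1/k}$ for every event $\mathcal E$ and every $k>1$. Let $\bH$ be arbitrary and let $\bH'$ be the nearest point of the net. Use the decision regions of $\bH$ for $\bH'$, and average over hypotheses with Jensen's inequality. This gives $\Pe(\bH')\le e^{k/2}\Pe(\bH)^{1-1/k}$. With $k=\sqrt T$, the lower bound extends to all $\bH$ with the same exponent. Continuity of $\Etrc$ gives~\eqref{eq:c2}.
\end{proof}

We can now finish. Taking $\gamma=1$ in~\eqref{eq:c2} bounds the typical exponent of $P_\ML$ by $\Etrc(R)$. Together with~\eqref{eq:c1}, \eqref{eq:c2} and $P_\ad(N)\ge P_\ML$, this proves~\eqref{eq:typical}. Lower bounds on an error probability that hold with high probability also bound its mean. Finally, $\bbE P_\ML$ has exponent at most $\Er(R)$, by Lemma~\ref{lem:second} if $R<\Rcr$ and by~\eqref{eq:c1} with $\gamma=1$ otherwise. This proves~\eqref{eq:avgfix} and~\eqref{eq:avgad}.\hfill$\square$

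\section{Conclusion}\label{sec:conclusion}
When the number of filters and the exponent are both large compared with $\log M$, two geometric quantities describe the reliability of $N$ inner products for any signal set. The value $W(N)$ gives the exponent of fixed filters, and $\min\{D,V(N)\}$ gives that of adaptive filters to within $2$~dB. For i.i.d.\ Gaussian codes of positive rate, with $N$ proportional to the blocklength, both exponents are determined exactly.

Three questions remain. We have not determined the best constant that can replace $1-1/e$ in Corollary~\ref{cor}(b). We have no characterization for arbitrary signal sets when $N=O(\log M)$. Finally, we have counted only inner products with the observation, and it would be useful to know what is achievable when the computation spent on choosing the filters is limited as well.

\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
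We work in the range of $\bP^\perp$. Let $I,J$ be independent with law $\pi$, put $\bD=\bP^\perp\bD_{IJ}$, and let $b=2v/\delta^2$. We first find $\bX\succeq0$ of trace one such that
\begin{equation}\label{eq:trunc}
\bbE\min\{\bD^\top\bX\bD,\,b\}\ge2v(1-4\delta).
\end{equation}
Write $\min\{a,b\}=\min_{0\le\omega\le1}\{\omega a+(1-\omega)b\}$. By the minimax theorem, the maximum over $\bX$ of the left side of~\eqref{eq:trunc} equals
\[
\min_{\omega}\Big\{\lambda_{\max}\big(\bbE[\omega_{IJ}\bD\bD^\top]\big)+b\,\bbE[1-\omega_{IJ}]\Big\},
\]
where $\omega$ ranges over symmetric arrays with entries in $[0,1]$.

If $\bbE[1-\omega_{IJ}]\ge\delta^2$, the expression in braces is at least $2v$. Otherwise the set $B=\{i:\bbE[1-\omega_{iJ}]\le\delta\}$ has $\pi(B)\ge1-\delta$. Let $\mathbf e$ be a unit top eigenvector of $\bP^\perp\bC_{\pi|B}\bP^\perp$, with eigenvalue $\lambda\ge v$. Let $x_i$ be $\langle\mathbf e,\bs_i\rangle$ minus its mean under $\pi|B$. Using $(x_i-x_j)^2\le2x_i^2+2x_j^2$,
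\begin{align*}
\sum_{i,j\in B}\pi_i\pi_j\omega_{ij}(x_i-x_j)^2
&\ge2\pi(B)^2\lambda-4\sum_{i\in B}\pi_ix_i^2\,\bbE[1-\omega_{iJ}]\\
&\ge2\lambda\,\pi(B)\big(\pi(B)-2\delta\big)\ge2v(1-4\delta).
\end{align*}
This proves~\eqref{eq:trunc}.

Next, write $\bX=\sum_k\lambda_k\mathbf e_k\mathbf e_k^\top$ in an orthonormal eigenbasis, and let $\bh'=\sum_k\pm\sqrt{\lambda_k}\,\mathbf e_k$ with independent uniform signs. This is a unit vector. For fixed $\bD$, the variable $\xi=\langle\bh',\bD\rangle^2$ has mean $m=\bD^\top\bX\bD$ and second moment at most $3m^2$. With $\theta=\min\{1,b/m\}$,
\[
\bbE[1-e^{-\kappa\xi}]\ge\bbE[1-e^{-\kappa\theta\xi}]\ge\kappa\theta m-\tfrac32(\kappa\theta m)^2\ge(1-\delta)\,\kappa\min\{m,b\},
\]
because $\frac32\kappa b\le3v/(2L\delta^2)\le\delta$. Averaging over $I,J$ and using~\eqref{eq:trunc}, we see that the minimum of~\eqref{eq:rule} is at most $1-2\kappa v(1-5\delta)\le e^{-2\kappa v(1-5\delta)}$.

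Finally, we pass from pairs to tuples by Hoeffding's device for $U$-statistics~\cite{Hoeffding}. A uniformly random perfect matching of $[L]$ contains a given pair with probability $1/(L-1)$. Hence $\frac12\bh^\top\bC_A\bh$ is the average, over perfect matchings, of $\kappa\sum\langle\bh,\bD_{i_ai_{a'}}\rangle^2$, the sum being over matched pairs $\{a,a'\}$. For each matching the $L/2$ terms are independent. By Jensen's inequality,
\[
\bbE_{A\sim\pi^L}\,e^{-\bh^\top\bC_A\bh/2}\le\Big(\bbE e^{-\kappa\langle\bh,\bD\rangle^2}\Big)^{L/2}\le e^{-L\kappa v(1-5\delta)} .
\]
Since $L\kappa=\frac12(1-1/L)\ge\frac12(1-\delta)$, the lemma follows.\hfill$\square$

\section{Proof of Lemma~\ref{lem:second}}\label{app:second}
Let $\phi(x)=x-1-\log x$ and $x_\rho=(1+\frac\Gamma{2\rho})^{-1}$. Direct calculation gives
\begin{equation}\label{eq:ex}
\Ex(\rho)-\tfrac\rho2\phi(x_\rho)=\Gamma x_\rho/4 .
\end{equation}
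For $0<x<1$, put
\[
\ell_{ij}=x^{-n/2}\exp\Big(-\frac{1-x}{4\Gamma x}\|\bD_{ij}\|^2\Big),\qquad\ell_i=\bbE[\ell_{ij}\mid\bs_i].
\]
Tilting by $\ell_{12}$ changes the covariance of $\bD_{12}$ to $2\Gamma x\bI$ and leaves the independent vector $\bs_1+\bs_2$ unchanged. Under this tilted law, in probability,
\[
\tfrac1n\log\ell_{12}\to\tfrac12\phi(x),\qquad
\tfrac1n\log\ell_1\to\tfrac12\phi\big(\tfrac{1+x}2\big)\le\tfrac14\phi(x),
\]
where the inequality is the convexity of $\phi$. Let $\epsilon_n\to0$ sufficiently slowly. Call $\{i,j\}$ \emph{typical} if $|\frac1n\log\ell_{ij}-\frac12\phi(x)|\le\epsilon_n$ and $\frac1n\log\max\{\ell_i,\ell_j\}\le\frac14\phi(x)+\epsilon_n$. Define
\[
Z=\binom m2^{-1}\sum_{i<j}\ell_{ij}\mathbf 1\{\{i,j\}\text{ is typical}\}.
\]
Then $\bbE Z\to1$. Separating disjoint, overlapping and identical pairs,
\begin{equation}\label{eq:moment}
\bbE Z^2\le1+\frac4me^{n(\phi(x)/4+\epsilon_n)}+\frac4{m^2}e^{n(\phi(x)/2+\epsilon_n)},
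\end{equation}
which is $e^{o(n)}$ whenever $\phi(x)\le4r$.

Suppose first that $4r<\phi(x_1)$. Choose $\rho>1$ with $\phi(x_\rho)=4r$, and set $x=x_\rho$. By~\eqref{eq:moment}, a typical pair exists with probability at least $e^{-o(n)}$. Its squared distance is $2\Gamma xn+o(n)$. By~\eqref{eq:basic} and~\eqref{eq:ex}, $\Pe$ then has exponent at most
\[
r+\Gamma x/4=\Ex(\rho)-(2\rho-1)r\le\Etrc(r).
\]
This proves the second assertion in this case.

Now let $r<\Rcr$ be arbitrary and set $x=x_1$. Let $p_i$ be the density of $\mathcal N(\bs_i,\bI)$, and let $q_{ij}$ be that of $\mathcal N(\frac12(\bs_i+\bs_j),\bI)$. Then $\sqrt{p_ip_j}=e^{-nE_0(1)}\ell_{ij}q_{ij}$. Let $\mathcal Y_{ij}$ be the set of $\by$ that are strictly closer to both $\bs_i$ and $\bs_j$ than to every other signal and satisfy $|\log(p_i/p_j)|\le n^{2/3}$. These sets are disjoint. On $\mathcal Y_{ij}$ at least one of $i,j$ is not the decision, and $\min\{p_i,p_j\}\ge e^{-n^{2/3}}\sqrt{p_ip_j}$. Therefore
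\[
\Pe\ge e^{-n(E_0(1)-r)-o(n)}Z',\qquad
Z'=\binom m2^{-1}\sum_{i<j}\ell_{ij}\mathbf 1\{\{i,j\}\text{ is typical}\}\int_{\mathcal Y_{ij}}q_{ij}\ \le Z .
\]
The mean $\bbE Z'$ is the probability that $\{1,2\}$ is typical and $\by\in\mathcal Y_{12}$, when $(\bs_1,\bs_2)$ has the tilted law and $\by=\frac12(\bs_1+\bs_2)+\bz$. Under this law $\|\by\|^2/n\to\tau_1^2$, and $\|\by-\bs_i\|^2/n\to d_1$ for $i=1,2$. Moreover, $\log(p_1/p_2)=\langle\bz,\bD_{12}\rangle$ is of order $\sqrt n$. By Lemma~\ref{lem:ball} with $\rho=1$, the probability that some other signal is at least as close to $\by$ as one of $\bs_1,\bs_2$ is at most $me^{-n\Rcr+o(n)}+o(1)$, which tends to zero.

Thus $\bbE Z'\to1$, which proves the first assertion. If $4r\ge\phi(x_1)$, then~\eqref{eq:moment} and the Paley--Zygmund inequality give $\bbP(Z'\ge1/2)\ge e^{-o(n)}$. Since $E_0(1)-r\le\Etrc(r)$, this proves the remaining case of the second assertion.\hfill$\square$

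\end{document}
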